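# Minimax Regret with Polylogarithmic Communication between States in Online MDPs with Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial Markov Decision Processes with unknown dynamics and aggregate bandit feedback in which each state, at each step, is controlled by a separate agent. An agent learns only which episodes reach it, its own actions, and the total loss of those episodes. Nobody observes a transition. We ask how much such agents must communicate. For $K$ episodes, horizon $H$, $S$ states and $A$ actions, we give a Policy Optimization algorithm with regret $\tilde O(H^2\sqrt{SAK}+H^6S^2A^2)$ whose agents exchange $\tilde O(H^4S^2A^2)$ content-free pulses *over the entire run*. The communication is thus polylogarithmic in $K$, and the leading regret term is optimal even for a single learner that knows the dynamics. We also prove that $\tilde\Omega(HS)$ pulses are necessary: with fewer, the regret can be linear for a number of episodes that is exponential in $H$.

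## 1 Introduction

Aggregate feedback is typical of systems whose decisions are taken in different places. A packet crosses several routers, and each router learns only the end-to-end delay. A job passes through several services, and each service learns only the quality of the result. No participant in such a system sees the individual losses, and often none sees the trajectory either.

Lancewicki and Mansour (2025) showed that Policy Optimization is well suited to aggregate feedback. Their *$U$-function* is the expected loss of the whole episode given a visit to a state-action pair, and it can replace the $Q$-function in the update of each state. The states therefore need not tell one another their losses. The rest of their algorithm is global. In every episode it runs a forward pass to bound the occupancy measure and a backward pass to compute a bonus, both on a model estimated from all past trajectories.

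This suggests a question: **if each state learns on its own from the total loss, how much must the states tell each other?** We show that a number of signals polylogarithmic in $K$ suffices for the minimax regret, and that some communication is unavoidable.

**Summary of Contributions.**

- We give an algorithm with regret $\tilde O(H^2\sqrt{SAK}+H^6S^2A^2)$ under unknown dynamics that sends $\tilde O(H^4S^2A^2)$ pulses in total (Theorem 1). A pulse has no content and travels one step back along the trajectory. To our knowledge, all earlier algorithms with polynomial regret in this setting share information between states in every episode.
- The leading term matches the $\tilde\Omega(H^2\sqrt{SAK})$ lower bound for a centralized learner with known dynamics. It also improves on the published centralized bounds that we know of (Table 1).
- We prove that $\tilde\Omega(HS)$ pulses are necessary for regret $\mathrm{poly}(H,S,A)K^{1-c}$, even with broadcast, shared randomness and a known loss function (Theorem 2).

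**Overview of techniques.** We replace the forward pass by *holding*. A state reuses its latest sample of the difference between two $U$-values until a new sample arrives. The resulting bias is governed by the speed at which the occupancy measure moves. Each of the $H$ layers moves at the learning rate $\eta$, yet we show that log-occupancies move by only $\tilde O(\eta)$ per episode, apart from a polylogarithmic total. This gives the optimal power of $H$.

We replace the backward pass by *pulses*. An action that becomes rarer than it has been before emits a fixed budget of pulses. A pulse rewards the preceding action until that action is used again, and then moves one more step back. Pulses are never duplicated, so there are few of them.

### 1.1 Related work

**Aggregate feedback with adversarial losses** was introduced by Cohen et al. (2021). Estimators related to the $U$-function appear in Maiti et al. (2025) and Ito et al. (2025). The closest result is that of Levy et al. (2026), whose model-free algorithm normalizes returns by local visit counts. It modifies the return of every episode by weights collected along the trajectory, and it controls the drift of trajectory laws at scale $\sqrt H$. For semi-bandit feedback, the minimax rate was obtained by Li and Tsuchiya (2026) and Zhang (2026).

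**One learner per state** goes back to Wheeler and Narendra (1986), who proved asymptotic results in stationary environments. Awerbuch and Kleinberg (2004) studied routing in a known graph with end-to-end feedback. Hou (2024) obtained regret of order $K^{H/(H+1)}$ on trees, with a probability forwarded in every round. Federated RL also achieves logarithmic communication (Zheng et al., 2024), but there each agent sees whole trajectories.

**Tools that we build on.** Using a waiting time as an importance weight is the idea of geometric resampling (Neu and Bartók, 2016). Kulkarni et al. (2026) and Li and Tsuchiya (2026) spread such estimates over later episodes of an MDP, with the help of trajectory likelihood ratios. Propagated and dilated bonuses are due to Luo et al. (2021). Paying only when a probability reaches a new low is the idea behind increasing learning rates (Agarwal et al., 2017; Lee et al., 2020). Our optimism about rarely used actions follows R-max (Brafman and Tennenholtz, 2002), and our weight update is ML-Prod (Gaillard et al., 2014).

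**Remark.** Several of these works count the states of all layers together. We convert their bounds by substituting $HS$ for that count.

*Table 1: Unknown dynamics and aggregate feedback, without logarithmic factors and lower-order terms.*

| Algorithm | Regret | Shared between states |
|---|---|---|
| Cohen et al. (2021) | $H^5S^6A^{5/2}\sqrt K$ | every trajectory |
| Lancewicki and Mansour (2025) | $H^3S\sqrt{AK}$ | every trajectory |
| Levy et al. (2026) | $H^{13/4}\sqrt{SAK}$; $H^3\sqrt{SAK}$ for a refined variant | weights along every trajectory |
| **Algorithm 1** | $H^2\sqrt{SAK}$ | $H^4S^2A^2$ pulses in total |
| Lower bound (Lancewicki and Mansour, 2025) | $H^2\sqrt{SAK}$ | unrestricted |

## 2 Preliminaries

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state $s_{init}$ and unknown transitions $p_h(\cdot\mid s,a)$. An oblivious adversary fixes losses $\ell^k_h(s,a)\in[0,1]$ for episodes $k\in[K]$. We write $V^\pi$ and $Q^\pi$ for the expected loss-to-go of a Markov policy $\pi$. If $\pi_k$ is played in episode $k$, the regret is
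$$R_K=\sum_{k=1}^K V_1^{\pi_k}(s_{init};\ell^k)-\min_\pi\sum_{k=1}^K V_1^{\pi}(s_{init};\ell^k).$$

**Learning protocol and Feedback.** There is one agent for each pair $(h,s)$. It knows $h,H,S,A,K$ and a confidence level $\delta\in(0,1)$, and it has private randomness. It sleeps unless the trajectory is at $s$ in step $h$. In that case:

- It is told the episode index $k$ and chooses the action.
- It may send a *pulse* to the agent that acted at step $h-1$. Neither learns the identity of the other.
- It is told the total loss when the episode ends.

The *communication* is the total number of pulses. The episode index and the total loss are feedback from the environment and are not counted.

**Binary form.** Let $b=\lceil\log_2A\rceil$ and duplicate actions until there are $2^b$. Each agent chooses its action by walking down a binary tree of depth $b$. This gives a layered MDP with $D=Hb$ layers and actions $\{0,1\}$. We call its states *nodes* and its state-action pairs $e=(s,a)$ *edges*. The number of edges is
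$$n=2HS(2^b-1)\le4HSA.$$
We divide the losses by $H$ and place them on the last edges of each tree, so the total loss $L_k$ of episode $k$ lies in $[0,1]$. The upper bound is developed in this form. We count pulses between nodes of the same agent, and those sent by the initial node, although they are free. Unreachable nodes never act and are ignored.

**The $U$-function.** Let $\mu^\pi(s)$ and $\mu^\pi(e)$ be the probabilities that $\pi$ reaches $s$ and uses $e$. Let $U^\pi(e)$ be the expected total loss given that $e$ is used.

**Lemma 1** (Lancewicki and Mansour, 2025, Lemma 2). *For a Markov policy $\pi$, the difference $U^\pi(s,a)-Q^\pi(s,a)$ is the same for all $a$.*

Hence the *gap* $G^\pi(s)=Q^\pi(s,1)-Q^\pi(s,0)\in[-1,1]$ also equals $U^\pi(s,1)-U^\pi(s,0)$.

**Additional notations.** A subscript $k$ refers to the policy and losses of episode $k$, or to the value of a variable when that episode starts. $\mathbb E_k$ conditions on the earlier episodes, and $\bar a=1-a$. We set $\iota=\lceil C_0\log(nK/\delta)\rceil$ for a large absolute constant $C_0$. The symbols $\lesssim$, $\gtrsim$ and $C$ involve only absolute constants that do not depend on $C_0$. So, for example, $x\lesssim y/\iota$ implies $x\le y/4$. The notation $\tilde O$ hides powers of $\iota$.

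## 3 The Held Estimator

An agent does not know $\mu_k(s)$, so it cannot use importance weights. Instead, a node that is reached draws two independent actions $a,a'\sim\pi_k(\cdot\mid s)$ and plays $a$. If $a\ne a'$, we say that the node *probes*, and it sets
$$\hat G_{k+1}(s)=2(a-a')L_k.\tag{1}$$
In all other episodes $\hat G(s)$ keeps its value. The probability of a probe is $\nu_k(s)=2\mu_k(s)\pi_k(0\mid s)\pi_k(1\mid s)$.

**Lemma 2.** *Given a probe, the value (1) has mean $G_k(s)$. Consequently,*
$$\mathbb E_k[\hat G_{k+1}(s)-\hat G_k(s)]=\nu_k(s)\big(G_k(s)-\hat G_k(s)\big).$$

*Proof.* Given a probe, $a$ is uniform and $a-a'=2a-1$. The mean is therefore $U_k(s,1)-U_k(s,0)$, which equals $G_k(s)$ by Lemma 1. $\square$

The error that matters for a comparator using $e=(s,a)$ is $\pi_k(\bar a\mid s)(G_k(s)-\hat G_k(s))$. By Lemma 2, it is the expected increment of $\hat G(s)$ divided by $2\mu_k(e)$. These errors would telescope if $\mu_k(e)$ were constant, so we need to know how sensitive $\mu_k(e)$ is to the policy.

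Parametrize a policy of full support by $\theta(s)=\log\frac{\pi(1\mid s)}{\pi(0\mid s)}$, and let $a_s$ be the action taken at $s$. Define
$$\psi^\pi_e(s)=\frac{\partial\log\mu^\pi(e)}{\partial\theta(s)}=\mathbb E^\pi\Big[\mathbb I\{s\text{ reached}\}\big(a_s-\pi(1\mid s)\big)\;\Big|\;e\text{ used}\Big].\tag{2}$$
Clearly $\|\psi^\pi_e\|_\infty\le1$ and $\|\psi^\pi_e\|_1\le D$. The next two bounds do not depend on the horizon.

**Lemma 3.** *For every policy of full support, edge $e$ and loss function,*
$$\sum_s\psi^\pi_e(s)^2\le\tfrac12\log\tfrac1{\mu^\pi(e)},\qquad\sum_s|\psi^\pi_e(s)G^\pi(s)|\le1+2\log\tfrac1{\mu^\pi(e)}.$$

*Proof.* For a vector $x$, let $M=\sum_{s\text{ reached}}x(s)(a_s-\pi(1\mid s))$. This is a martingale along the trajectory. By Jensen's inequality,
$$\langle x,\psi\rangle=\mathbb E[M\mid e\text{ used}]\le\log\tfrac1{\mu(e)}+\log\mathbb E\exp(M).$$
Hoeffding's lemma gives $\mathbb E\exp(M)\le\exp(\|x\|_2^2/8)$, and $x=4\psi$ proves the first bound.

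For the second, take $x(s)=\frac12|G(s)|\operatorname{sign}\psi(s)$. Let $W=\sum_hW_h$, where $W_h=\pi(0\mid s_h)\pi(1\mid s_h)G(s_h)^2$ and $s_h$ is the node in layer $h$. The increments of $2M$ are bounded by $1$ and have conditional variances $W_h$, so $\mathbb E\exp(2M-W)\le1$.

The term $W_h$ is also the conditional variance of $Q(s_h,a_{s_h})$. By the law of total variance, $\mathbb E[\sum_{h'\ge h}W_{h'}\mid s_h]$ is at most the variance of the loss-to-go, hence at most $1/4$. As in Khas'minskii's lemma, bound $W^j$ by $j!\sum_{h_1\le\dots\le h_j}W_{h_1}\cdots W_{h_j}$ and repeatedly sum out the last index. This gives $\mathbb EW^j\le j!\,4^{-j}$, so $\mathbb E\exp(W)\le4/3$. By Cauchy–Schwarz, $\mathbb E\exp(M)\le\sqrt{4/3}$. $\square$

The first bound will control the motion caused by the noise in $\hat G$, and the second the motion caused by its mean.

## 4 Unknown Dynamics

The estimator is inaccurate at rarely used edges, and we compensate with a bonus. Each edge keeps a *window* $\Gamma$, which records the level of rarity for which it has already been compensated. If it is used too seldom for its window, it becomes *hungry* and sends a pulse at every use. After enough hunger, it doubles its window. An edge that is not hungry stores an incoming pulse and forwards it at its next use. An edge in layer $h$ earns a bonus $v_h$ in each episode in which it is ready to send a pulse.

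The parameters are
$$\kappa=\iota^3\sqrt{DK/n}+nD^3\iota^5,\qquad m=nD\iota^6,\qquad\rho=\iota/\kappa,\qquad v=\kappa\iota^2/m,$$
$$\Gamma_0=\lceil n/D\rceil,\qquad\bar\Gamma=K/\kappa,\qquad v_h=\big(2-\tfrac{h-1}D\big)v\quad(1\le h\le D+1).$$

---

**Algorithm 1: Policy Optimization with Held Estimates and Pulses** (node $s$ in layer $h$)

**Initialization:** $\hat G(s)=0$. For both edges $e$ of $s$, set $Y(e)=0$, $\Gamma(e)=\Gamma_0$, $\mathrm{cnt}(e)=0$ and $w(e)=1$.

**For** $k=1,\dots,K$:

1. *Status.* An edge $e$ is **retired** if $\Gamma_k(e)\ge\bar\Gamma$. It is **hungry** if it is not retired and was used fewer than $\iota$ times in the preceding $\Gamma_k(e)$ episodes. Let $\chi_k(e)$ indicate hunger. Set $Z_k(e)=0$ if $e$ is retired, and $Z_k(e)=\max\{Y_k(e),\chi_k(e)\}$ otherwise.
2. *Policy.* Set $\eta_k(e)=\rho/\Gamma_k(e)$ and $\pi_k(a\mid s)\propto\eta_k(s,a)w_k(s,a)$.
3. *Play, if $s$ is reached.*
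   - Draw $a,a'\sim\pi_k(\cdot\mid s)$ independently and use $e=(s,a)$. Send a pulse if $Z_k(e)=1$.
   - Let $P\in\{0,1\}$ indicate whether a pulse arrives from the next node.
   - If $e$ is not hungry, set $Y(e)\leftarrow P$.
   - If $e$ is hungry and $P=0$, add $1$ to $\mathrm{cnt}(e)$. We say that $e$ **creates** a pulse.
   - If $a\ne a'$, update $\hat G(s)$ by (1).
4. *Policy improvement.* Let $g_k(s,a)=a\,\hat G_k(s)-v_hZ_k(s,a)$. For both edges, set
$$r_k(e)=\langle\pi_k(\cdot\mid s),g_k(s,\cdot)\rangle-g_k(e),\qquad w(e)\leftarrow w(e)\big(1+\eta_k(e)r_k(e)\big).$$
5. *Windows.* For both edges, add $\chi_k(e)/(D\Gamma_k(e))$ to $\mathrm{cnt}(e)$. If $\mathrm{cnt}(e)\ge m$, double $\Gamma(e)$ and set $\mathrm{cnt}(e)\leftarrow0$ and $w(e)\leftarrow1$.

---

The variables of a node evolve deterministically while it is not reached. A sleeping agent can therefore replay the missed episodes when it wakes up, so the algorithm respects the protocol.

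**Theorem 1.** *Algorithm 1 sends at most $\tilde O(H^4S^2A^2)$ pulses on every run. With probability at least $1-\delta$,*
$$R_K\le\tilde O\big(H^2\sqrt{SAK}+H^6S^2A^2\big).$$

The complete proof is in Appendix B. It uses the quantities
$$\bar Z_k(s)=\langle\pi_k(\cdot\mid s),Z_k(s,\cdot)\rangle,\qquad d_k(e)=\sum_{s'}p(s'\mid e)\bar Z_k(s').$$
Thus $d_k(e)$ is the probability that $e$ receives a pulse when it is used, and $d_k=0$ in the last layer.

*Proof sketch.* For $e=(s,a)$ in layer $h$, define
$$\mathrm{Reg}(e)=\sum_kr_k(e),\qquad\mathrm{Bias}(e)=\sum_k(1-2a)\pi_k(\bar a\mid s)\big(G_k(s)-\hat G_k(s)\big),$$
$$\mathrm{Bonus}(e)=v_h\sum_kZ_k(e)-\min\Big\{K,\;v_{h+1}\sum_kd_k(e)\Big\}.$$
Backward induction reduces the regret to $\mathrm{Reg}+\mathrm{Bias}-\mathrm{Bonus}$ at each of the $D$ layers, plus the value of the pulses that leave the initial node. That value is $\tilde O(n\kappa)$.

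Let $\Gamma$ be the final window of $e$. Up to terms that the bonus absorbs directly, Reg and Bias are of order $\kappa\Gamma$. If the window has ever doubled, Bonus is larger by a factor of order $\iota$. Each layer therefore contributes $O(\kappa\Gamma_0)$, and the regret in the binary form is $\tilde O(n\kappa)$. $\square$

## 5 Lower Bound

For the lower bound we strengthen the agents. They share randomness, they know the loss function, and every pulse is heard by everybody, together with its sender and episode.

**Theorem 2.** *Let $H\ge4$, $S,A\ge2$ and $8S\le K\le A^{H/5}/4$. Suppose that the agents never send more than*
$$\frac{HS\log A}{60\log(2HSK)}$$
*pulses. Then there is an MDP, with the same loss function in all episodes, on which their expected regret is at least $HK/60$.*

A guarantee of the form $\mathrm{poly}(H,S,A)K^{1-c}$ falls below $HK/60$ at some $K=\mathrm{poly}(H,S,A)$. That $K$ is in the range of the theorem once $H$ exceeds a large multiple of $\log S$. Any such guarantee therefore requires $\tilde\Omega(HS)$ pulses.

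The proof, in Appendix C, places about $S/2$ combination locks side by side. Only the agent after a given step can tell whether that step succeeded, and the total loss is constant until the lock opens.

## 6 Discussion and Future Work

The $U$-function removes the need to share losses between states. Our results show that occupancy measures, transitions and bonus values need not be shared either. The remaining need is to report that part of the MDP is being neglected, and a polylogarithmic number of such reports suffices.

We have not determined the optimal polynomial in the communication, which lies between $HS$ and $H^4S^2A^2$. We have also not optimized the additive regret term or the powers of $\iota$. Finally, the drift analysis (Lemmas 5 and 6) uses the obliviousness of the adversary, and we do not know whether the same rate holds against an adaptive one.

## A Summary of notations

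The analysis uses the following additional quantities.

| Symbol | Meaning |
|---|---|
| $\eta,\ \epsilon,\ T,\ N$ | $\rho/\Gamma_0,\ \ \eta\iota^4,\ \ n\iota,\ \ nm\iota$ |
| $e$ is *underfed* | $e$ is not retired and $\mu_k(e)<1/\Gamma_k(e)$ |
| $f_k$ | the sum of $\eta_k(e)$ over underfed edges |
| $c_k(s)$ | $\sum_a\eta_k(s,a)\pi_k(\bar a\mid s)$, which is at most $\eta$ |
| $\tau_k(s)$ | $c_k(s)\,\mathbb I\{Z_k(s,0)\ne Z_k(s,1)\}$ |
| $\sigma_k$ | $\mathbb I\{\text{a window doubles in episode }k\}+3v\sum_s\tau_k(s)+2f_k$, with $\sigma_0=1$ and $\sigma_j=0$ for $j<0$ |
| $\bar\sigma_k$ | $\sigma_k+\frac1T\sum_{j=k-T}^k\sigma_j$ |
| $\Sigma$ | $\sum_{k=0}^K\sigma_k$, so that $\Sigma\ge1$ and $\sum_{k=1}^K\bar\sigma_k\le3\Sigma$ |
| $k$ is *calm* for $e$ | $k>\Gamma_k(e)$ and $\sum_{j=k-\Gamma_k(e)}^{k-1}\bar\sigma_j\le\frac12$ |
| $\xi_k(e)$ | $-\log\max\{\mu_k(e),1/K\}$ |

Whether $k$ is calm is determined by the earlier episodes. An edge that is neither retired nor underfed has $\eta_k(e)\le\rho\mu_k(e)$. Substituting the parameters gives
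$$v\ge D\iota,\qquad\eta v\le\rho v=\frac1{nD\iota^3},\qquad\epsilon K\le\frac\kappa2,\qquad\eta\le\frac1{12D^2T^2},\qquad\frac\rho n\le\frac{2\eta}D.\tag{3}$$
In particular $|\eta_k(e)r_k(e)|\le4\eta v\le\frac12$, so all policies have full support. Each edge doubles its window at most $\iota$ times.

## B Unknown Dynamics

**Theorem** (Restatement of Theorem 1). *Algorithm 1 sends at most $n^2D^2\iota^7$ pulses. With probability at least $1-\delta$,*
$$R_K\lesssim Hn\kappa\iota^3=H\big(\sqrt{nDK}\,\iota^6+n^2D^3\iota^8\big).$$

If $\bar\Gamma\le n$, then $K\le n\kappa$ and the regret bound is trivial. Except in Lemma 4, we therefore assume $\bar\Gamma>n$. Lemmas 7–14 also assume the good event of Section B.2.

When an edge $e=(s,a)$ in layer $h$ is fixed, we drop it from the notation and write
$$\Gamma=\Gamma_K(e)<2\bar\Gamma,\qquad\Lambda=\sum_kZ_k,\qquad F=\sum_k\chi_k\Big(1-d_k+\frac1D\Big).$$

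*Proof.* The number of pulses is bounded in Lemma 4, and the good event has probability at least $1-\delta$ by Lemma 6. We first show that every edge satisfies
$$\mathrm{Reg}+\mathrm{Bias}-\mathrm{Bonus}\le R_0:=C\kappa\Gamma_0.\tag{4}$$

Lemma 10 gives $\mathrm{Reg}\lesssim\kappa\Gamma\le2K$. Also $\mathrm{Bias}\le3K$ and $\mathrm{Bonus}\ge v\Lambda-K$. So there is an absolute constant $C_1$ such that (4) holds whenever $v\Lambda\ge C_1K$.

Suppose that $v\Lambda<C_1K$. If $\Gamma\ge\bar\Gamma$, Lemma 13 would give $v\Lambda\ge vF/2\gtrsim\iota K$, a contradiction. Hence $\Gamma<\bar\Gamma$, and Lemmas 10, 12 and 14 give
$$\mathrm{Reg}+\mathrm{Bias}-\mathrm{Bonus}\le C\kappa\Gamma-vF/4.$$
This is at most $R_0$ if $\Gamma=\Gamma_0$. If $\Gamma>\Gamma_0$, it is negative by Lemma 13. This proves (4).

Let $\pi^\star$ be a deterministic optimal policy and let $R(s)=\sum_k\big(V_k(s)-V^{\pi^\star}(s;\ell^k)\big)\le K$. We claim that for $s$ in layer $h$,
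$$R(s)\le v_h\sum_k\bar Z_k(s)+(D-h+1)R_0.\tag{5}$$
Let $e=(s,a)$ be the edge chosen by $\pi^\star$. The Bellman equations give
$$R(s)=\sum_k(1-2a)\pi_k(\bar a\mid s)G_k(s)+\sum_{s'}p(s'\mid e)R(s'),$$
where the second sum is empty in the last layer. By the definition of $r_k$, the first sum equals
$$\mathrm{Reg}+\mathrm{Bias}+v_h\sum_k\bar Z_k(s)-v_h\Lambda.$$
By induction and $R(s')\le K$, the second sum is at most $\min\{K,v_{h+1}\sum_kd_k\}+(D-h)R_0$. Now (4) yields (5).

At the initial node, $\sum_k\bar Z_k\le2N+\iota$ by Lemma 4 and the event $\mathcal E_1$ below. Therefore $R_K/H\lesssim vN+D\kappa\Gamma_0\lesssim n\kappa\iota^3$. $\square$

### B.1 Counting pulses

**Lemma 4.** *Each layer sends at most $N$ pulses, so the total is at most $DN=n^2D^2\iota^7$.*

*Proof.* Consider a pulse sent by an edge $e$. If $e$ is hungry, it either receives a pulse in the same episode or creates one. If $e$ is not hungry, it received a pulse at its previous non-hungry use. No received pulse is counted twice in this way, so $e$ sends at most as many pulses as it receives or creates.

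By backward induction, each layer sends at most as many pulses as are created in total. An edge creates at most $m$ pulses for each of at most $\iota$ windows. $\square$

### B.2 Good event

The good event is the intersection of three events.

**Event $\mathcal E_1$.** Let $X_k$ be the indicator of any of the following: a given edge is used; a given node sends a pulse; a given edge creates a pulse in an episode that is calm for it. Then for every interval $I\subseteq[K]$,
$$\sum_IX_k\le2\sum_I\mathbb E_kX_k+\frac\iota2,\qquad\sum_I\mathbb E_kX_k\le2\sum_IX_k+\iota.$$

**Event $\mathcal E_2$.** For an edge $e=(s,a)$, consider two choices of a sequence $y_k\in[-1,1]$ and a number $\lambda\le\frac14$:
$$y_k=\tfrac12(1-2a)\hat G_k(s),\ \ \lambda=\rho;\qquad\text{or}\qquad y_k=Y_k(e),\ \ \lambda=\tfrac1{D\iota}.\tag{6}$$
Define $\Delta_k$ and $q_k$ by
$$\mathbb E_k[y_{k+1}-y_k]=\mu_k(e)\Delta_k,\qquad\mathbb E_k(y_{k+1}-y_k)^2=\mu_k(e)q_k.$$
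The event states that for every edge, both choices and every possible window $\Gamma'<\bar\Gamma$, the weights $\phi_k=\min\{1/\mu_k(e),\Gamma'\}$ satisfy
$$\sum_k\phi_k\mu_k(e)\Delta_k\le\sum_k\phi_k(y_{k+1}-y_k)+\lambda\sum_kq_k+\frac{\Gamma'\iota}\lambda.$$

**Event $\mathcal E_3$.** For every edge $e$ and every $T<k\le K$, the following holds with $k_0=k-T$. If $\mu_{k_0}(e)\ge\frac1{3K}$ and $\|\theta_j-\theta_{k_0}\|_\infty\le\frac1{DT}$ for all $k_0\le j<k$, then
$$\Big|\sum_{s:\,\nu_{k_0}(s)\ge1/n}\psi_e^{\pi_{k_0}}(s)\,c_{k_0}(s)\,\hat G_k(s)\Big|\le C\eta\iota^3.$$

We first prove the analogue of $\mathcal E_3$ for a policy that does not move.

**Lemma 5.** *Fix a policy $\pi$ of full support and an edge $e$ with $\mu^\pi(e)\ge1/(3K)$. Let $|x(s)|\le|\psi^\pi_e(s)|$, with $x(s)=0$ unless the probe probability satisfies $\nu(s)\ge1/n$. Play $\pi$ for $T$ episodes against a fixed sequence of loss functions, updating $\hat G$ by (1) from any initial values. Except with probability at most $CT\exp(-\iota/2)$, the final values satisfy $|\sum_sx(s)\hat G(s)|\lesssim\iota^3$.*

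*Proof.* By Lemma 3, $\|x\|_2^2\le\iota$, and $\sum_s|x(s)G(s)|\le\iota$ for the gaps of every episode.

The episodes are independent, so we may reveal them from last to first. Number them $t=1,\dots,T$ in that order. For $s$ in the support of $x$, let $t_s=\lceil\iota/\nu(s)\rceil\le T$. Let $\mathcal N_t$ be the set of such nodes that have $t\le t_s$ and do not probe in episodes $1,\dots,t-1$. Put
$$M_t=\sum_{s\in\mathcal N_t\text{ reached in episode }t}x(s)(a_s-a'_s),\qquad X_t=2L_tM_t.$$
Except with probability $n\exp(-\iota)$, every $s$ in the support probes in one of the episodes $1,\dots,t_s$. In that case $\sum_sx(s)\hat G(s)=\sum_tX_t$.

Let $\mathbb E'_t$ condition on episodes $1,\dots,t-1$, which determine $\mathcal N_t$. Every $s\in\mathcal N_t$ has $\nu(s)\le2\iota/t$. By Lemma 2,
$$\sum_t|\mathbb E'_tX_t|=\sum_t\Big|\sum_{s\in\mathcal N_t}\nu(s)x(s)G_t(s)\Big|\le\sum_t\frac{2\iota^2}t\lesssim\iota^3.$$
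Under the same conditioning, $M_t$ is a martingale along the trajectory, so
$$\sum_t\mathbb E'_tX_t^2\le4\sum_t\sum_{s\in\mathcal N_t}\nu(s)x(s)^2\le8\iota\|x\|_2^2\le8\iota^2.$$

By Hoeffding's lemma, $M_t$ is conditionally sub-Gaussian with variance proxy $\|x\|_2^2$. Hence $|M_t|>\iota$ has conditional probability at most $2\exp(-\iota/2)$. Replace $X_t$ by $X_t\mathbb I\{|M_t|\le\iota\}$. This changes some term with probability at most $2T\exp(-\iota/2)$. Since $|X_t|\le2D$, it changes the sum of the conditional means by at most $4DT\exp(-\iota/2)\le1$. Finally, apply Lemma 15 in both directions with $\alpha=1/(4\iota)$. Except with probability $2\exp(-\iota)$, the truncated sum is within $C\iota^2$ of the sum of its conditional means. $\square$

**Lemma 6.** *The good event has probability at least $1-\delta$.*

*Proof.* Each inequality in $\mathcal E_1$ follows from Lemma 16. Each inequality in $\mathcal E_2$ follows from Lemma 15 with $\alpha=\lambda/\Gamma'$, because the centered increments are bounded by $4\Gamma'$ and have variance at most $\phi_k^2\mu_k(e)q_k\le\Gamma'q_k$.

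For $\mathcal E_3$, fix $e$ and $k$ and condition on the episodes before $k_0$. An outcome of the next $T$ episodes consists of their trajectories and their auxiliary actions $a'$. It determines all variables of the algorithm. Consider an outcome on which $\|\theta_j-\theta_{k_0}\|_\infty\le1/(DT)$ throughout. It involves $2DT$ action draws, and $\log\pi(a\mid s)$ is 1-Lipschitz in $\theta(s)$. Its probability is therefore at most $\exp(2)$ times its probability under the fixed policy $\pi_{k_0}$.

Now apply Lemma 5 with $x(s)=\psi_e^{\pi_{k_0}}(s)c_{k_0}(s)/\eta$ on the nodes with $\nu_{k_0}(s)\ge1/n$. A union bound over all the inequalities completes the proof. $\square$

### B.3 Drift of the occupancy measure

**Lemma 7.** *If $\bar\sigma_k<1$, then $|\xi_{k+1}(e)-\xi_k(e)|\le\epsilon+\bar\sigma_k$ for every edge $e$.*

*Proof.* For an episode $j$ and a node $s$, let
$$\gamma=g_j(s,1)-g_j(s,0)=\hat G_j(s)-v_h\big(Z_j(s,1)-Z_j(s,0)\big).$$
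Then
$$c_j(s)\gamma^2\le8\eta+8v^2\tau_j(s).\tag{7}$$
If $\sigma_j<1$, no window doubles in episode $j$, and
$$\theta_{j+1}(s)-\theta_j(s)=\log\big(1-\eta_j(s,1)\pi_j(0\mid s)\gamma\big)-\log\big(1+\eta_j(s,0)\pi_j(1\mid s)\gamma\big).$$
Since $|\log(1+u)-u|\le u^2$ for $|u|\le\frac12$, this is within $c_j(s)^2\gamma^2$ of $-c_j(s)\gamma$. By (7) and (3),
$$\big|\theta_{j+1}(s)-\theta_j(s)+c_j(s)\hat G_j(s)\big|\le3v\tau_j(s)+8\eta^2.\tag{8}$$
In particular $|\theta_{j+1}(s)-\theta_j(s)|\le3\eta+3v\tau_j(s)$.

By the mean value theorem,
$$\log\mu_{k+1}(e)-\log\mu_k(e)=\langle\tilde\psi,\theta_{k+1}-\theta_k\rangle,\tag{9}$$
where $\tilde\psi$ is the gradient (2) at a point between $\theta_k$ and $\theta_{k+1}$. The change in $\xi$ is at most the absolute value of (9).

*Case 1: $\sum_{j=k-T}^k\sigma_j>\frac1{2DT}$.* The absolute value of (9) is at most
$$3D\eta+\sigma_k\le\frac1{2DT^2}+\sigma_k\le\bar\sigma_k.$$

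*Case 2: $\sum_{j=k-T}^k\sigma_j\le\frac1{2DT}$.* Then $k_0=k-T\ge1$, because $\sigma_0=1$. By (8) and (3), $\|\theta_j-\theta_{k_0}\|_\infty\le1/(DT)$ for all $k_0\le j\le k+1$. Under these policies and the intermediate one, each trajectory probability is within a factor $\exp(\pm1/T)$ of its value under $\pi_{k_0}$.

If $\mu_{k_0}(e)<1/(3K)$, then $\xi_k(e)=\xi_{k+1}(e)=\log K$ and we are done. Otherwise, we split the nodes into two groups.

- *Nodes with $\nu_{k_0}(s)\ge1/n$.* By (2), $\|\tilde\psi-\psi_e^{\pi_{k_0}}\|_1\lesssim D/T\le1$. No window has changed since $k_0$, so $|c_k(s)-c_{k_0}(s)|\le\eta/(DT)$. By $\mathcal E_3$, these nodes contribute at most $C\eta\iota^3$ to $|\sum_s\tilde\psi(s)c_k(s)\hat G_k(s)|$.
- *The other nodes.* Here $\nu_k(s)\le3/n$. An edge that is neither retired nor underfed adds at most $\rho\nu_k(s)/2$ to $c_k(s)$. A retired edge adds at most $\rho/\bar\Gamma\le\rho/n$. Both amounts are $\lesssim\eta/D$. Since $\|\tilde\psi\|_1\le D$ and $\|\tilde\psi\|_\infty\le1$, these nodes contribute at most $C\eta+2f_k$.

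The remainder in (8) contributes at most $3v\sum_s\tau_k(s)+8D\eta^2$ to (9). The total is at most $C\eta\iota^3+\sigma_k\le\epsilon+\bar\sigma_k$. $\square$

**Lemma 8.** *Fix an edge $e$ and a window $\Gamma'<\bar\Gamma$, and consider the episodes with $\Gamma_k(e)=\Gamma'$.*

*(a) Those that are not calm for $e$ are covered by at most $13\Sigma$ intervals of length $\Gamma'$.*

*(b) If $k$ is calm and $e$ is not hungry, then $e$ is not underfed.*

*(c) If $k$ is calm and $e$ is hungry, then $\mu_k(e)\le9\iota/\Gamma'$.*

*Proof.* Split time into consecutive blocks of length $\Gamma'$. A block containing a non-calm episode is either the first block or, together with its predecessor, has $\bar\sigma$-mass above $1/2$. There are at most $1+12\Sigma$ such blocks, which proves (a).

Let $k$ be calm. Since $\epsilon\Gamma'\le\epsilon K/\kappa\le1/2$, Lemma 7 gives $|\xi_j(e)-\xi_k(e)|\le1$ for $k-\Gamma'\le j<k$.

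If $e$ is not hungry, $\mathcal E_1$ provides such a $j$ with $\mu_j(e)\ge\iota/(4\Gamma')$. Then $\max\{\mu_k(e),1/K\}\ge\iota/(12\Gamma')>1/\Gamma'\ge1/K$, which proves (b). If $e$ is hungry, $\mathcal E_1$ provides such a $j$ with $\mu_j(e)\le3\iota/\Gamma'$, which proves (c). $\square$

**Lemma 9.** *$\Sigma\lesssim m/\iota^2$. Equivalently, $v\Sigma\lesssim\kappa$.*

*Proof.* We first claim that
$$\sum_s\tau_k(s)\le2\rho\sum_s\mu_k(s)\bar Z_k(s)+2f_k.\tag{10}$$
Suppose $Z_k(s,0)\ne Z_k(s,1)$, and consider the term $\eta_k(e)\pi_k(\bar a\mid s)$ of an edge $e=(s,a)$.

- If $e$ is underfed, the term is at most $\eta_k(e)$.
- If $e$ is neither retired nor underfed, the term is at most $\rho\mu_k(s)\pi_k(0\mid s)\pi_k(1\mid s)\le\rho\mu_k(s)\bar Z_k(s)$.
- If $e$ is retired, its sibling $e'$ has $Z_k(e')=1$ and is not retired, so the term is at most $\eta_k(e')$. Either $e'$ is underfed, or $\eta_k(e')\le\rho\mu_k(e')\le\rho\mu_k(s)\bar Z_k(s)$.

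This proves (10).

The quantity $\mu_k(s)\bar Z_k(s)$ is the probability that $s$ sends a pulse. By $\mathcal E_1$ and Lemma 4, its sum over $s$ and $k$ is at most $2DN+n\iota$.

An edge is hungry in at most $Dm\Gamma'$ episodes with window $\Gamma'$. By Lemma 8(a,b), it follows that $\sum_kf_k\le n\iota\rho(Dm+13\Sigma)$. There are at most $n\iota$ doublings, so
$$\Sigma\lesssim n\iota+\rho v\,n\iota\,(Dm+\Sigma)\lesssim\frac m{\iota^2}+\frac\Sigma{\iota^2}.$$
The last term is absorbed in the left-hand side. $\square$

### B.4 Bound on Reg

**Lemma 10.** $\mathrm{Reg}\lesssim\kappa\Gamma$.

*Proof.* Step 4 preserves $w(s,0)+w(s,1)$, because $\sum_a\pi_k(a\mid s)r_k(s,a)=0$ and $\pi_k\propto\eta_kw_k$. Each doubling increases this sum by at most $1$, so $w(e)\le2+2\iota$ at all times.

The weight $w(e)$ equals $1$ whenever $e$ starts a new window $\Gamma'$. Using $\log(1+u)\ge u-u^2$ over the episodes with that window gives
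$$\sum r_k\le\frac{\Gamma'}\rho\log(2+2\iota)+\sum\eta_k(e)r_k^2.$$
By (7), $\eta_k(e)r_k^2\le8\eta+3v\sigma_k$. Summing over the windows,
$$\mathrm{Reg}\le2\Gamma\iota/\rho+8\eta K+3v\Sigma\lesssim\kappa\Gamma.\qquad\square$$

### B.5 Bound on Bias

**Lemma 11.** *If $\Gamma<\bar\Gamma$, then for both choices in (6),*
$$\sum_k\Delta_k\le\sum_k\chi_k|\Delta_k|+C\Gamma\Sigma+\Gamma\epsilon\sum_{k\le K}|y_k|+\lambda\sum_kq_k+\frac{\Gamma\iota}\lambda.$$

*Proof.* Let $\phi_k=\min\{1/\mu_k(e),\Gamma\}$. The number $1-\phi_k\mu_k(e)$ lies in $[0,1]$ and vanishes unless $e$ is underfed. By Lemma 8, an underfed edge is hungry except in at most $26\Gamma\Sigma$ non-calm episodes. Since $|\Delta_k|\le3$ for both choices,
$$\sum_k\Delta_k\le\sum_k\phi_k\mu_k(e)\Delta_k+\sum_k\chi_k|\Delta_k|+78\,\Gamma\Sigma.$$

We have $\phi_k=\min\{\exp(\xi_k(e)),\Gamma\}$, which is bounded by $\Gamma$ and is $\Gamma$-Lipschitz in $\xi_k(e)$. Hence $|\phi_k-\phi_{k+1}|\le\Gamma(\epsilon+\bar\sigma_k)$ for every $k$. This follows from Lemma 7 if $\bar\sigma_k<1$, and it is trivial otherwise. As $y_1=0$, summation by parts gives
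$$\sum_k\phi_k(y_{k+1}-y_k)=\phi_Ky_{K+1}+\sum_{k<K}(\phi_k-\phi_{k+1})y_{k+1}\le4\Gamma\Sigma+\Gamma\epsilon\sum_{k\le K}|y_k|.$$
Combine the two displays with $\mathcal E_2$ for $\Gamma'=\Gamma$. $\square$

**Lemma 12.** *If $\Gamma<\bar\Gamma$, then $\mathrm{Bias}\lesssim\kappa\Gamma+vF/\iota$.*

*Proof.* Take the first choice in (6). By Lemma 2, $\sum_k\Delta_k=\mathrm{Bias}$. Also $q_k\le8$, since $\nu_k(s)\le2\mu_k(e)$. Lemma 11 gives
$$\mathrm{Bias}\lesssim\sum_k\chi_k+\Gamma\Sigma+\Gamma\epsilon K+\rho K+\Gamma\iota/\rho.$$
Here $\sum_k\chi_k\le DF\le vF/\iota$ and $\rho K=\eta\Gamma_0K\le\Gamma\epsilon K$. The claim follows from (3) and Lemma 9. $\square$

### B.6 Bound on Bonus

**Lemma 13.** *If $\Gamma>\Gamma_0$, then $vF\gtrsim\iota\kappa\Gamma$.*

*Proof.* The counter of $e$ reached $m$ during the interval $I$ in which its window was $\Gamma'=\Gamma/2$. If $e$ was hungry in at least $Dm\Gamma'/2$ episodes of $I$, then $F\ge m\Gamma'/2$.

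Otherwise, $e$ created at least $m/2$ pulses in $I$. By the definition of hunger, any $\Gamma'$ consecutive episodes of $I$ contain at most $\iota$ hungry uses of $e$. By Lemmas 8(a) and 9, at most $13\Sigma\iota\le m/4$ of these pulses were created in non-calm episodes. By $\mathcal E_1$ and Lemma 8(c),
$$\frac m4\le2\sum_{k\in I\text{ calm}}\chi_k\,\mu_k(e)(1-d_k)+\frac\iota2\le\frac{18\iota}{\Gamma'}F+\frac\iota2.$$
In both cases $F\gtrsim m\Gamma/\iota$. The claim follows from $vm=\kappa\iota^2$. $\square$

**Lemma 14.** *If $\Gamma<\bar\Gamma$, then $\mathrm{Bonus}\ge vF/2-C\kappa\Gamma(1+v\Lambda/K)$.*

*Proof.* Take the second choice in (6). Step 3 gives
$$\Delta_k=(1-\chi_k)(d_k-Y_k),\qquad q_k\le(1-\chi_k)(d_k+Y_k)\le\Delta_k+2Y_k.$$
The edge is not retired in any episode, so $Z_k=\chi_k+(1-\chi_k)Y_k$ and $\sum_{k\le K}Y_k\le\Lambda$. Apply Lemma 11, note that $\chi_k\Delta_k=0$, and move $\lambda\sum_k\Delta_k$ to the left. This gives
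$$\sum_k\Delta_k\lesssim\Gamma\Sigma+\Gamma\epsilon\Lambda+\frac\Lambda{D\iota}+D\iota^2\Gamma.$$
Multiply by $v_{h+1}\le2v$ and use Lemma 9, (3) and $vD\iota^2\le\kappa$ to obtain
$$v_{h+1}\sum_k\Delta_k\le C\kappa\Gamma\Big(1+\frac{v\Lambda}K\Big)+\frac{v\Lambda}{2D}.$$

Since $v_h-v_{h+1}=v/D$,
$$\mathrm{Bonus}\ge\frac{v\Lambda}D+v_{h+1}\sum_k(Z_k-d_k)=\frac{v\Lambda}D+v_{h+1}\sum_k\chi_k(1-d_k)-v_{h+1}\sum_k\Delta_k.$$
The claim follows from $\Lambda\ge\sum_k\chi_k$ and $v_{h+1}\ge v$. $\square$

## C Lower Bound

*Proof of Theorem 2.* Let $q=\lfloor S/2\rfloor\ge S/3$ and $J=\lfloor H/2\rfloor\ge2H/5$. Lock $i\in[q]$ has a good state $s_i^+$ and an absorbing bad state $s_i^-$. The first step leads to $s_i^+$ for a uniformly random $i$, whatever the action. At steps $h=2,\dots,J+1$, a secret action $\alpha_{i,h}$ keeps the trajectory at $s_i^+$, and every other action leads to $s_i^-$. After these steps, all states are absorbing.

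The loss is $1$ in bad states at steps $h\ge J+2$, and $0$ otherwise. An episode that *opens* its lock, by taking all $J$ secret actions, has total loss $0$. Every other episode has total loss $H-J-1\ge H/4$. The optimal value is $0$. We draw the secret actions independently and uniformly.

Fix the agents' randomness and the lock of each episode. A *transcript* lists the episode and the sender of every pulse. By the assumed bound on the number of pulses, there are at most $A^{HS/60}\le A^{Jq/8}$ transcripts. For a fixed transcript, consider the simulated run in which the agents hear exactly its pulses. In this run, the events in lock $i$ depend only on the secret actions of lock $i$, so the locks are independent.

Until lock $i$ first opens, its agents always observe the loss $H-J-1$. To find the first opening time, we may pretend that they observe this loss forever. By induction on $h$, the visits and actions of agent $(h,s_i^+)$ in all episodes are then functions of $\alpha_{i,2},\dots,\alpha_{i,h-1}$. A given episode therefore opens the lock with probability at most $A^{-J}$, and the lock ever opens with probability at most $KA^{-J}$.

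Since $4K\le A^{J/2}$, at least $q/2$ locks open in the simulated run with probability at most
$$2^q(KA^{-J})^{q/2}\le A^{-Jq/4}.$$
The real run coincides with the simulated run of its own transcript. By a union bound, at least $q/2$ locks open in the real run with probability at most $A^{-Jq/8}\le(4K)^{-1/4}<0.4$.

Now consider the randomness of the lock indices. By Hoeffding's inequality, some set of fewer than $q/2$ locks receives more than $3K/4$ episodes with probability at most $2^q\exp(-K/8)<0.3$. So with probability at least $0.3$, at least $K/4$ episodes fail to open their lock. The expected regret is at least $0.3\cdot\frac K4\cdot\frac H4\ge\frac{HK}{60}$, and some choice of the secret actions attains this bound. $\square$

## D Auxiliary Lemmas

**Lemma 15** (Freedman's inequality; Beygelzimer et al., 2011, Theorem 1). *Let $X_1,X_2,\dots$ be a finite martingale difference sequence with $|X_t|\le B$, and let $0<\alpha\le1/B$. With probability at least $1-\exp(-\iota)$,*
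$$\sum_tX_t\le\alpha\sum_t\mathbb E_tX_t^2+\frac\iota\alpha.$$

**Lemma 16.** *Let $X_t\in\{0,1\}$ be a finite adapted sequence with conditional means $p_t$. Each of the inequalities $\sum X_t\le2\sum p_t+\iota/2$ and $\sum p_t\le2\sum X_t+\iota$ holds with probability at least $1-\exp(-\iota/2)$.*

*Proof.* Both $\exp\big(\sum(X_t-2p_t)\big)$ and $\exp\big(\sum(p_t/2-X_t)\big)$ are supermartingales. Apply Markov's inequality. $\square$
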